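# A short proof of the Le Roux–Pauly transfer theorem for infinite sequential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Roux and Pauly proved that an infinite sequential game whose preferences are strict weak orders has a Nash equilibrium under three assumptions: its threshold games are determined, best guarantees are attained, and best guarantees that improve infinitely often along a play are met by its outcome. We give a short proof. Each player well-orders her strategies and always moves like the first one that is currently optimal, and a single descent argument verifies this rule. Under the same three assumptions, the preferences only need to be irreflexive. The descent also yields their two transfer theorems for subgame perfect equilibria in antagonistic games, one for finitely many outcomes, the other for finitely many choices under a limit condition.

## 1 Introduction

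This note belongs to the line of work that derives equilibria of multi-player games from the determinacy of two-player win-lose games, for instance from Martin's Borel determinacy [5]. The scheme goes back to Mertens and Neyman [6]: each player secures what she can against all the others, and threats deter deviations from the resulting play. Le Roux [2] carried it out for abstract preferences without infinite ascending chains. Le Roux and Pauly [3] admitted such chains, under assumptions on what the players can guarantee. Their most general result is [3, Theorem 25], and its companions for antagonistic games are [3, Theorems 22 and 23]. We prove all three. Their remaining main result, [3, Theorem 7], is an independent compactness argument of a few lines, which we leave aside.

The threats are the easy half of the scheme. The work lies in turning strategies that are each optimal at one node into one strategy that serves at all nodes. In [2, Lemma 2.8] and [3, Lemma 20], a strategy is repaired at ever greater depth and a limit is taken. The verification in [3] uses recursion equations for the best guarantees, an induction over the tree, and a case distinction on the number of repairs along a play. For finite choice sets, a second such construction with further cases has to come first [3, Lemma 19].

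We instead define the strategy outright: *well-order your strategies, and at each node move like the first one that is optimal there.* The repairs, the limit strategy, the recursion equations and the induction over the tree all disappear. The verification needs only the fact that following a strategy never weakens what it guarantees.

Using the least suitable strategy is a standard way to merge positional winning strategies in parity games, see [7] and the formalization [1]. An optimal strategy of least index in a finite list also serves for punishment in [4, Lemma 22]. Our contribution is to show that this device copes with guarantees that improve infinitely often and, for finite choice sets, with guarantees not yet known to be attained. The threats are those of [6, 2, 3], and the last step for antagonistic games is essentially that of [4, Lemma 15]. No result of these papers is used in the proofs below.

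**Overview**

| Result in [3] | Games | Equilibrium | Limit constructions in [3] | Replaced by |
|---|---|---|---|---|
| Theorem 25 | multi-player | Nash | Lemma 20 | Lemma 6 |
| Theorem 23 | antagonistic, finitely many outcomes | subgame perfect | Lemma 20 | Lemma 6 |
| Theorem 22 | antagonistic, finitely many choices | subgame perfect | Lemmas 19 and 20 | Lemma 8 |

The assumptions are stated in Theorems 7 and 9 below.

## 2 Background

We work in ZFC and keep the setting of [3].

**Definition 1 (Infinite sequential game).** A *game* $\langle A,C,d,O,v,(\prec_a)_{a\in A}\rangle$ consists of non-empty sets $A$ of players, $C$ of choices and $O$ of outcomes, maps $d:C^*\to A$ and $v:C^\omega\to O$, and binary relations $\prec_a$ on $O$. We read $o\prec_a o'$ as "$a$ prefers $o'$ to $o$".

The elements of $C^*$ are *nodes* and those of $C^\omega$ are *plays*. We write $\sqsubseteq$ and $\sqsubset$ for the prefix and proper prefix relations. A node $\gamma$ belongs to the player $d(\gamma)$. The *strategies* of $a$ are the maps $d^{-1}(a)\to C$, and they form the set $S_a$.

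A *profile* consists of one strategy per player, and it induces a play from every node. It is a *Nash equilibrium* if no player can obtain an outcome she prefers, starting from the root, by changing only her own strategy. It is *subgame perfect* if this holds from every node.

A *strict weak order* is an irreflexive, transitive relation $\prec$ whose negation $\not\prec$ is also transitive. Its *terminal intervals* are the sets $I$ such that $o\in I$ and $o'\not\prec o$ imply $o'\in I$. They are linearly ordered by inclusion, and they include the sets $\{o'\mid o\prec o'\}$.

A play $p$ *leaves* $s\in S_a$ at $\delta$ if $\delta\sqsubset p$ is a node of $a$ and the choice of $p$ at $\delta$ is not $s(\delta)$. Let $P(\gamma,s)$ be the set of plays through $\gamma$ that leave $s$ at no node $\delta\sqsupseteq\gamma$.

**Definition 2 (Guarantees, cf. [3, Definition 17]).** The *guarantee* of $s\in S_a$ at $\gamma$ and the *best guarantee* of $a$ at $\gamma$ are

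$$g_a(\gamma,s):=\{o\in O\mid \exists q\in P(\gamma,s),\ o\not\prec_a v(q)\},\qquad G_a(\gamma):=\bigcap_{s\in S_a}g_a(\gamma,s).$$

We call $s$ *optimal at* $\gamma$ if $g_a(\gamma,s)=G_a(\gamma)$. We call it *safe* if $v(p)\in G_a(\gamma)$ for all nodes $\gamma$ and all $p\in P(\gamma,s)$.

Thus $o\notin g_a(\gamma,s)$ says that, from $\gamma$, the strategy $s$ ensures an outcome preferred to $o$. Smaller guarantees are therefore better. If $\prec_a$ is a strict weak order, all guarantees of $a$ are terminal intervals.

**Definition 3 (Threshold game).** The *threshold game* $T_a(\gamma,o)$ starts at $\gamma$ and opposes $a$ to the coalition of all other players. Player $a$ wins a play $q$ if $o\prec_a v(q)$, and the coalition wins otherwise. The game is *determined* if one side has a winning strategy.

**Observation 4.** Let $\prec_a$ be irreflexive.

1. If $\gamma\sqsubset p$ and $v(p)\notin g_a(\gamma,s)$, then there is a first node $\delta\sqsupseteq\gamma$ at which $p$ leaves $s$, and $g_a(\delta,s)\subseteq g_a(\gamma,s)$.
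2. Player $a$ has no winning strategy in $T_a(\gamma,o)$ iff $o\in G_a(\gamma)$.

*Proof.* For 1, irreflexivity gives $p\notin P(\gamma,s)$, so $\delta$ exists. Since $\delta$ is the first such node, $P(\delta,s)\subseteq P(\gamma,s)$. Item 2 restates the definitions. ∎

## 3 The well-ordering argument

It is not enough to consult an arbitrary optimal strategy at each node, because the decisive move may be postponed forever.

**Example 5 (from [2]).** A single player chooses from $\{0,1\}$ and loses only on the play $0^\omega$. At $0^n$ it is optimal to choose $0$ once more and $1$ afterwards. Taking this advice afresh at every node produces $0^\omega$.

A fixed well-order rules this out: unless the guarantee improves, a strategy can only be overruled by an earlier one.

**Lemma 6.** Let $a$ be a player with irreflexive preference, and assume the following.

- **(Opt)** At each of her nodes, $a$ has an optimal strategy.
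- **(Lim)** If $\gamma_0\sqsubset\gamma_1\sqsubset\cdots$ are nodes of $a$ on a play $p$ and $G_a(\gamma_{n+1})\subsetneq G_a(\gamma_n)$ for all $n$, then $v(p)\in\bigcap_n G_a(\gamma_n)$.

Let $\lhd$ well-order $S_a$, and for each node $\delta$ of $a$ let $t_\delta$ be the $\lhd$-first strategy optimal at $\delta$. Then the strategy $s^*(\delta):=t_\delta(\delta)$ is safe.

*Proof.* Otherwise there are $\gamma_0$, $p\in P(\gamma_0,s^*)$ and $s_0\in S_a$ with $v(p)\notin g_a(\gamma_0,s_0)$. Given $\gamma_n\sqsubset p$ and $s_n$ with $v(p)\notin g_a(\gamma_n,s_n)$, let $\gamma_{n+1}\sqsupseteq\gamma_n$ be the first node at which $p$ leaves $s_n$, and let $s_{n+1}:=t_{\gamma_{n+1}}$. By optimality and Observation 4.1,

$$g_a(\gamma_{n+1},s_{n+1})\ \subseteq\ g_a(\gamma_{n+1},s_n)\ \subseteq\ g_a(\gamma_n,s_n),\tag{$*$}$$

so the process never stops. At $\gamma_{n+1}$ the play $p$ makes the choice of $s_{n+1}$. Hence $s_{n+1}\neq s_n$ and $\gamma_{n+1}\sqsubset\gamma_{n+2}$.

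If both inclusions in $(*)$ are equalities, then $s_n$ is also optimal at $\gamma_{n+1}$, so $s_{n+1}\lhd s_n$. This cannot hold for all large $n$. Therefore the sets $G_a(\gamma_n)=g_a(\gamma_n,s_n)$, $n\ge1$, have a strictly decreasing subsequence. None of them contains $v(p)$, contradicting (Lim). ∎

Adding threats gives the main theorem.

**Theorem 7.** Assume that in a game the following hold for every player $a$.

1. The preference $\prec_a$ is irreflexive.
2. All threshold games $T_a(\gamma,o)$ are determined.
3. Player $a$ satisfies (Opt) and (Lim).

Then the game has a Nash equilibrium.

*Proof.* Let $p$ be the play induced from the root by the safe strategies of Lemma 6. Consider a node $\gamma c$ with $c\in C$, $\gamma\sqsubset p$ and $\gamma c\not\sqsubset p$, and let $a:=d(\gamma)$. By safety $v(p)\in G_a(\gamma)$, so $a$ has no winning strategy in $T_a(\gamma,v(p))$. She has none in $T_a(\gamma c,v(p))$ either, since she can move from $\gamma$ to $\gamma c$. Hence the coalition has one in the latter game.

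The subtrees $\gamma cC^*$ of this kind partition the nodes off $p$. Define a profile that follows $p$ at the nodes on $p$. In each such subtree, it follows the coalition's winning strategy at the coalition's nodes and is arbitrary elsewhere.

This profile induces $p$. If a player $a$ alone changes her strategy and obtains a play $q\ne p$, then $q$ branches off $p$ at a node of hers and afterwards obeys the coalition strategy against her. So $v(p)\not\prec_a v(q)$. For $q=p$ this holds by irreflexivity. ∎

Theorem 7 contains [3, Theorem 25]. That theorem assumes (Opt), (Lim), strict weak orders, and a class $\Gamma\subseteq\mathcal P(C^\omega)$ with two properties:

- The class $\Gamma$ contains $v^{-1}[I]\cap\gamma C^\omega$ for every node $\gamma$ and every terminal interval $I$ of every player.
- For all $W\in\Gamma$ and $D\subseteq C^*$, the win-lose game $\langle C,D,W\rangle$ is determined. Its first player owns the nodes in $D$ and wins the plays in $W$.

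Take $I=\{o'\mid o\prec_a o'\}$, $W=v^{-1}[I]\cap\gamma C^\omega$ and $D=d^{-1}(a)\cup(C^*\setminus\gamma C^*)$. The first player controls the way to $\gamma$ and loses unless she takes it. From there on the game is $T_a(\gamma,o)$, so Assumption 2 holds.

## 4 Subgame perfect equilibria in antagonistic games

For finite $C$ the descent can do without (Opt), if the limit condition is stated for the guarantees of individual strategies. The first optimal strategy is then replaced by a class of strategies that all make the same choice.

**Lemma 8.** Let $C$ be finite, let $\prec_a$ be a strict weak order, and assume the following.

- **(Lim′)** If $\gamma_0\sqsubset\gamma_1\sqsubset\cdots$ are nodes of $a$ on a play $p$, and strategies $s_n\in S_a$ satisfy $g_a(\gamma_{n+1},s_{n+1})\subsetneq g_a(\gamma_n,s_n)$ for all $n$, then $v(p)\in\bigcap_n g_a(\gamma_n,s_n)$.

Then $a$ has a safe strategy.

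*Proof.* Let $\lhd$ well-order $S_a$. For each node $\delta$ of $a$, define a linear order $\le_\delta$ on $S_a$ by comparing the guarantees at $\delta$ under inclusion and breaking ties by $\lhd$.

One of the finitely many classes $\{t\in S_a\mid t(\delta)=c\}$ contains, for every $s\in S_a$, some $t\le_\delta s$. Otherwise each class would have a strict lower bound, and the least of these bounds would belong to no class. Let $s^*(\delta)$ be such a $c$.

Suppose that $p\in P(\gamma_0,s^*)$ and $v(p)\notin g_a(\gamma_0,s_0)$. As before, let $\gamma_{n+1}\sqsupseteq\gamma_n$ be the first node at which $p$ leaves $s_n$. This time choose $s_{n+1}\le_{\gamma_{n+1}}s_n$ that agrees with $s^*$, and hence with $p$, at $\gamma_{n+1}$. Again $(*)$ holds, $s_{n+1}\ne s_n$ and $\gamma_{n+1}\sqsubset\gamma_{n+2}$.

Equality throughout $(*)$ forces $s_{n+1}\lhd s_n$, which cannot hold for all large $n$. So the sets $g_a(\gamma_n,s_n)$, $n\ge1$, have a strictly decreasing subsequence. None of them contains $v(p)$, contradicting (Lim′). ∎

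A game is *antagonistic* if $A=\{a,b\}$ and $\prec_b$ is the inverse of $\prec_a$. In such games the safe strategies need no added threats.

**Theorem 9.** Consider an antagonistic game in which $\prec_a$ is a strict weak order and the threshold games of both players are determined. Assume one of the following.

1. The set $O$ is finite.
2. The set $C$ is finite, and both players satisfy (Lim′).

Then the game has a subgame perfect equilibrium.

*Proof.* In Case 1 the guarantees of each player form a finite chain, so (Opt) and (Lim) hold. Thus Lemma 6 or Lemma 8 provides safe strategies $s_a$ and $s_b$.

Fix a node $\gamma$, let $o$ be the outcome that $(s_a,s_b)$ induces from $\gamma$, and let $q\in P(\gamma,s_b)$. By symmetry it suffices to show $o\not\prec_a v(q)$.

Since $s_a$ is safe, $o\in G_a(\gamma)$, so some $t\in S_b$ wins $T_a(\gamma,o)$. Since $s_b$ is safe, $v(q)\in g_b(\gamma,t)$, so some $r\in P(\gamma,t)$ satisfies $v(r)\not\prec_a v(q)$. As $t$ is winning, $o\not\prec_a v(r)$. Transitivity of $\not\prec_a$ gives $o\not\prec_a v(q)$. ∎

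Case 1 contains [3, Theorem 23]. There determinacy is assumed, for every $D$, for the winning sets $\{\alpha\mid v(\gamma\alpha)\in O'\}$ with $O'\subseteq O$. This covers the threshold games, with the prefix $\gamma$ removed.

Case 2 contains [3, Theorem 22], whose class $\Gamma$ gives the threshold games of both players as explained after Theorem 7. Its limit condition for a player $X\in\{a,b\}$ is printed with $d(p_{<\varphi(n)})=a$, which we read as $d(p_{<\varphi(n)})=X$. This correction is needed. Otherwise the condition would be vacuous when $b$ owns every node, and the one-player game of [3, Example 15] would be a counterexample.

## 5 Outlook

A well-order of all strategies is more than Lemma 6 needs. It suffices to well-order a family that contains an optimal strategy for each node of the player, and to take $t_\delta$ from that family. For countable $C$ the family can be countable, and there are only countably many threats. In that case the proof of Theorem 7 works in ZF with dependent choice, so it can also be combined with the axiom of determinacy.

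Although Theorem 7 asks only for irreflexive preferences, (Opt) becomes a real restriction beyond strict weak orders, even in finite games. It fails for a player who picks one of three outcomes with $x\prec y\prec z\prec x$, and this game has no equilibrium. It would be interesting to find natural classes of partially ordered preferences for which (Opt) holds.

## References

Statement numbers for [3] and [4] refer to the arXiv versions.

[1] C. Dittmann (2015): *Positional determinacy of parity games*. Archive of Formal Proofs, theory WellOrderedStrategy.

[2] S. Le Roux (2013): *Infinite sequential Nash equilibrium*. Logical Methods in Computer Science 9(2:3), pp. 1–14.

[3] S. Le Roux & A. Pauly: *Equilibria in multi-player multi-outcome infinite sequential games*. arXiv:1401.3325. Journal version: Information and Computation, article 104557, doi:10.1016/j.ic.2020.104557.

[4] S. Le Roux & A. Pauly (2018): *Extending finite-memory determinacy to multi-player games*. Information and Computation 261, pp. 676–694. arXiv:1602.08912.

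[5] D. A. Martin (1975): *Borel determinacy*. Annals of Mathematics 102, pp. 363–371.

[6] J.-F. Mertens (1987): *Repeated games*. In: Proceedings of the International Congress of Mathematicians (Berkeley, 1986), American Mathematical Society, pp. 1528–1577.

[7] W. Zielonka (1998): *Infinite games on finitely coloured graphs with applications to automata on infinite trees*. Theoretical Computer Science 200, pp. 135–183.
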